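# When Does Clustering by Extreme Kurtosis Projections Stop?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peña, Prieto and Rendón (2017) cluster data by projecting them on the directions of extreme kurtosis and splitting whenever BIC prefers two normal distributions to one. We determine when this rule stops, assuming that the fitted mixture has a common variance and that its likelihood is fully maximized. For $n$ observations from one $p$-variate normal distribution, with $p$ at most a small power of $n$, the likelihood ratio statistic of the rule equals $\gamma p$ up to an error of order $\log(p+\log n)$. Here $\gamma=3.2187\ldots$ is the squared ground state energy of the spherical 4-spin glass. Over the whole range $p<n$, the rule asymptotically orders a split of such a sample unless $n$ exceeds about $5^p$. We then consider two normal groups with common covariance, generic fixed weights and Mahalanobis distance $\Delta$, with $\log n$ and $\Delta^2$ proportional to $p\to\infty$. The rule stops at two groups if $\gamma p/2<\log n<\Delta^2/4$, and fails if either inequality is reversed. Adding $\gamma p$ to the penalty removes the lower limit.

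**Key words:** BIC; Projection pursuit; Mixture models; Selection bias.

## 1 Introduction

A divisive clustering method needs a direction along which to cut and a rule for stopping. Building on Peña and Prieto (2001), Peña, Prieto and Rendón (2017) cut along the directions of minimum and maximum kurtosis. They stop when BIC prefers a single normal distribution on both projections. Their theory concerns the directions. We ask about the other ingredient: for which sample sizes does the procedure stop where it should?

Two lines of earlier work bear on this question. The first studies mixture likelihoods for a variable chosen in advance. Hartigan (1985) showed that the likelihood ratio statistic diverges under homogeneity. Liu and Shao (2004) proved that it grows like $\log\log n$ in a model with known variance, which is far below the BIC penalty. Keribin (2000) proved consistency of BIC under regularity conditions. These results do not cover a projection chosen from the data.

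The second line studies what projection pursuit finds in noise. For fixed $p$, null distributions of maximized indices were obtained by Baringhaus and Henze (1991), Sun (1991) and Kuriki and Takemura (2008). For growing $p$, Bickel et al. (2018) and Montanari and Zhou (2022) studied the distributions that arise as projections of normal data, and Grozavescu and Girolami (2026) bounded the depth of spurious kurtosis minima. To our knowledge, none of this work determines a mixture likelihood ratio along a direction selected by another index. A bound over all directions is too crude for that purpose, since it must also pay for skewness, higher moments and outliers.

We prove three results, all for mixtures fitted by maximum likelihood with a common variance.

First, for normal data with $p$ at most a small power of $n$, the statistic is $\gamma p$ with a logarithmic error. The main step is to show that the search inflates the likelihood only through the fourth moment.

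Second, for all $p<n$, BIC has a sharp transition at $\log n=\gamma p/2$, where $e^{\gamma/2}\approx5.00$.

Third, for two increasingly separated normal groups under the conditions of Section 5, there is also an upper limit, $\log n=\Delta^2/4$. Beyond it the rule detects the truncation caused by its own first cut. Motegi and Seki (2024) observed this mechanism in simulations of G-means.

Section 2 describes the kurtosis of a homogeneous sample and Section 3 obtains the likelihood ratio. Section 4 gives a corrected algorithm, Section 5 treats two populations, and Section 6 discusses the limits of the results.

## 2 Extreme kurtosis in a homogeneous sample

Let $X_1,\dots,X_n\in\mathbb R^p$, $p<n$, have mean $\bar X$ and covariance matrix $S$, with divisor $n$. Put $Z_i=S^{-1/2}(X_i-\bar X)$. For a unit vector $d$, let $z_i=d^TZ_i$, $\hat\kappa(d)=n^{-1}\sum z_i^4$ and

$$K(d)=\sqrt{n/24}\,(\hat\kappa(d)-3),\qquad \Lambda(d)=2\sup_q\sum_{i=1}^n\log\frac{q(z_i)}{\phi(z_i)}.$$

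Here $\phi$ is the standard normal density, and $q$ ranges over mixtures of two normal densities with a common variance. Let $d_{\min}$ and $d_{\max}$ minimize and maximize $\hat\kappa$. The mixture has two extra parameters, so BIC orders a split when

$$\Lambda^*=\max\{\Lambda(d_{\min}),\Lambda(d_{\max})\}>2\log n. \tag{1}$$

This rule is affine invariant.

Limits are taken as $n\to\infty$, and w.h.p. means with probability tending to one. Set

$$L=p+\log n,\qquad R=20\sqrt L,\qquad \varepsilon=n^{-1/2}.$$

We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le L^Cy$ for large $n$ and an absolute constant $C$. The monic Hermite polynomials are $H_j$, and $\sigma$ is the uniform law on the unit sphere. Expectation under the standard normal law is $\mathbb E_0$, and $\phi_p$ is its density on $\mathbb R^p$.

Groups produced by a cut are not exactly normal, so we allow a small perturbation.

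**A1.** $p\le n^{c_0}$, where $c_0>0$ is a sufficiently small absolute constant.

**A2.** The $X_i$ are independent with density $\rho\phi_p$, where $0\le\rho\le3$. There are a set $D$ with $\sigma(D)\to1$ and a number $\eta\ge0$ with $\sqrt n\,\eta L^C\to0$ for every $C$, such that

$$\mathbb E_0\big[\,|\rho(X)-1|\ \big|\ d^TX=y\big]\le\eta\qquad(|y|\le5R,\ d\in D^+).$$

Here $D^+$ consists of the unit vectors within $1/L$ of $D$.

A standard normal sample satisfies A2 with $\eta=0$. We call a quantity *negligible* if it is $\lesssim n^{-1/20}+\sqrt n\,\eta$. The constant $c_0$ is chosen last, so that negligible quantities lie below each of the finitely many powers of $1/L$ that we use.

The normal law gives probability at most $e^{-40L}$ to $|x|>R/2$. Restricting an integral of a function of polynomial growth to $|x|\le4R$ changes it by $O(n^{-10})$. The same holds if one coordinate follows a normal mixture with means in $[-2R,2R]$ and component variance at most one. We omit these errors below.

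Consider a family of functions $f(x)\lesssim(1+|x|)^8$, indexed by $O(p)$ parameters of size $\tilde O(1)$. Suppose that on $|x|\le R$ they are Lipschitz in the parameters, with constant $\exp(L^C)$. Bernstein's inequality on a net gives, w.h.p. and uniformly over the family,

$$\Big|\sum_if(X_i)-n\mathbb Ef\Big|\lesssim\sqrt{n\mathbb Ef^2}+1. \tag{2}$$

Since $\mathbb E_0|\rho-1|\le\eta+n^{-10}$, it follows that w.h.p., for all $d$ and $1\le j\le8$,

$$|\bar X|+\|S-I\|\lesssim\varepsilon,\qquad \max_i|Z_i|\le R,\qquad n^{-1}\sum_iH_j(d^TZ_i)\lesssim\varepsilon. \tag{3}$$

For a symmetric tensor $G$ of order four, write $G(d)=\langle G,d^{\otimes4}\rangle$ and let $|G|$ be its Frobenius norm. Define the symmetric tensor $\xi(x)$ by $\langle\xi(x),d^{\otimes4}\rangle=H_4(d^Tx)/\sqrt{24}$ for unit $d$, and then set it to zero for $|x|>4R$. Let

$$T=n^{-1/2}\sum_i\xi(X_i).$$

From now on $G$ is a standard normal symmetric tensor, so $\mathbb EG(d)G(d')=(d^Td')^4$. This is the spherical 4-spin glass. Let $M=\max_dG(d)$. Subag and Zeitouni (2017) proved that $\sqrt p\,M-E_*p+c\log p$ converges in law as $p\to\infty$, for a constant $c$. The ground state energy $E_*=1.7940\ldots$, found by Auffinger et al. (2013), is the root $E>\sqrt3$ of

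$$\frac12\log3-\frac{E^2}6=\frac23\int_{\sqrt3}^E\sqrt{x^2-3}\,dx.$$

With $\gamma=E_*^2$, we therefore have w.h.p.

$$|M^2-\gamma p|\le C\log L, \tag{4}$$

and the same holds with $\max(M,0)$ in place of $M$. For bounded $p$ this is immediate, because $L\to\infty$.

**Lemma 1** *(a) Under A1 and A2, the sample can be coupled with $G$ so that $\sup|K-G|$ and $\sup|T-G|$ are negligible w.h.p.*

*(b) The set $\{d:G(d)\ge M-\delta\}$ has expected diameter at most $4p\sqrt\delta$ in the distance $\min_\pm|d\pm d'|$.*

**Proof** (a) By (3), $d^TZ_i=d^TX_i+a+e^TX_i$ with $|a|+|e|\lesssim\varepsilon$. Hence

$$\sum_iH_4(d^TZ_i)-\sum_iH_4(d^TX_i)=4\sum_iH_3(d^TX_i)(a+e^TX_i)+\tilde O(1).$$

Under the normal law $H_3(d^TX)$ is orthogonal to affine functions. By (2), the right side is $\tilde O(1)$, so $\sup|K-T|\lesssim\varepsilon$.

Couple the data with a normal sample so that the expected number of differing observations is at most $n\mathbb E_0|\rho-1|$. W.h.p. this changes $T$ negligibly. For normal data, the untruncated $\xi$ has mean zero and identity covariance, in a space of dimension $N\le p^4$.

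Yurinskii's theorem (Pollard, 2002, Chapter 10) couples a sum of independent centered vectors $\zeta_i\in\mathbb R^N$ with a normal vector of the same covariance. Their distance exceeds $3x$ with probability at most $Cb(1+|\log b|/N)$, where $b=Nx^{-3}\sum\mathbb E|\zeta_i|^3$. Here $b\lesssim x^{-3}\varepsilon$, and we take $x=n^{-1/20}$.

(b) We use a Gaussian perturbation, as in the study of multiple peaks (Chatterjee, 2014). Let $F$ be the set in question and $G'$ an independent copy of $G$. For $s>0$,

$$\max(G+sG')\ge M-\delta+s\max_FG'.$$

The left side has mean $\sqrt{1+s^2}\,\mathbb EM$, and $0\le\mathbb EM\le p^2$. Since $|d^{\otimes4}-d'^{\otimes4}|\ge\min_\pm|d\pm d'|$, the conditional mean of $\max_FG'$ given $G$ is at least $\operatorname{diam}(F)/\sqrt{2\pi}$. Thus $\mathbb E\operatorname{diam}(F)\le\sqrt{2\pi}\,(\delta/s+sp^2/2)$. Take $s=\sqrt\delta/p$. □

## 3 The likelihood ratio along the selected directions

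If the $z_i$ take at least three values, the supremum defining $\Lambda$ is attained. By the likelihood equations, the fitted mixture has mean zero and variance one, and its centers lie in the range of the data. Unless it equals $\phi$, in which case $\Lambda=0$, it has centers $t>0$ and $-t'<0$. Put

$$u=t-t',\qquad v=tt',\qquad\theta=(u,v).$$

The center $t$ has weight $w=t'/(t+t')$, and the common variance is $1-v$. Call this density $q_\theta$ and define

$$g_\theta=\log(q_\theta/\phi),\qquad h(\theta)^2=\mathbb E_0(e^{g_\theta/2}-1)^2.$$

The random center $W$ satisfies $\mathbb EW=0$ and $W^2=uW+v$, and

$$e^{g_\theta(z)}=(1-v)^{-1/2}\,\mathbb E\exp\frac{2Wz-W^2-vz^2}{2(1-v)}. \tag{5}$$

The third and fourth cumulants are

$$c_3=\int H_3q_\theta=uv,\qquad c_4=\int H_4q_\theta=u^2v-2v^2.$$

For $|u|\le R$, the Cauchy–Schwarz inequality gives $|c_3|+|c_4|\lesssim h(\theta)$. As $2v^2=uc_3-c_4$,

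$$|u|v+v^2\lesssim h(\theta). \tag{6}$$

### 3.1 Lower bounds

**Lemma 2** *Let $z_1,\dots,z_n$ be any numbers with mean zero and variance one.*

*(a) $\Lambda\ge\max_iz_i^2-2\log n-2$.*

*(b) Suppose that $\max|z_i|\le r$, that $|n^{-1}\sum H_j(z_i)|\le B$ for $1\le j\le8$, and that $0<\tau\le3-\hat\kappa$. Then*

$$\Lambda\ge n\tau^2/24-Cn\,(B\tau^{3/2}+r^{10}\tau^{5/2}).$$

**Proof** For (a), take $q=(1-1/n)\phi+\phi(\cdot-z_j)/n$, where $|z_j|$ is largest.

For (b), take $u=0$. Mehler's formula gives $e^g=\sum_jv^jH_{2j}(1)H_{2j}/(2j)!$. By (5), $g(z)$ is analytic and bounded for complex $|v|\le c/r^2$, when $|z|\le r$ and $c$ is a small constant. Hence, on half of this disc,

$$g=-v^2H_4/12+v^3H_6/45+v^4Q+O(r^{10}|v|^5).$$

Here $Q$ is a multiple of $H_8$ minus $H_4^2/288$, so $\mathbb E_0Q=-1/12$. Summing over the sample gives

$$\Lambda/n\ge(\tau v^2-v^4)/6-C(Bv^3+r^{10}v^5).$$

Take $v^2=\tau/2$. If this $v$ exceeds $c/(2r^2)$, the asserted bound is negative for large $C$. □

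With (3), part (b) shows that w.h.p.

$$\Lambda(d)\ge K(d)^2-1\quad\text{for every }d\text{ with }K(d)<0. \tag{7}$$

### 3.2 Reduction to a short list of mixtures

By (3), $d^TZ_i=(d'^TX_i-a)/s$ for a unit vector $d'$, with $|d'-d|+|a|+|s-1|\lesssim\varepsilon$. For fixed values of this kind with $d'\in D^+$, the variable $z=(d'^TX-a)/s$ has density $\phi(z)(1+\tilde O(\varepsilon))$ on $|z|\le4R$. Therefore

$$\mathbb Ef(z)=\mathbb E_0f+\tilde O(\varepsilon)\,\mathbb E_0|f|. \tag{8}$$

**Lemma 3** *Under A1 and A2, w.h.p. the fitted mixture has $h(\theta)\lesssim\varepsilon$ for every $d$ within $L^{-2}$ of $D$.*

**Proof** Let $\hat\mu_3$ be the sample skewness. The likelihood equation for the variance gives

$$1-v\ge\frac1n\sum_i\min\{(z_i-t)^2,(z_i+t')^2\}\ge\frac{\hat\kappa-\hat\mu_3^2-1}{4R^2}\ge\frac1{4R^2}. \tag{9}$$

The second inequality holds because both squares are at most $4R^2$, and $\hat\kappa-\hat\mu_3^2-1$ is the least mean square of a monic quadratic. The third follows from (3).

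We now use the argument of van de Geer (1993). The function $\bar g=\log((1+e^g)/2)$ satisfies $\bar g\ge\max(g/2,-\log2)$, and by (9) these functions form a family covered by (2). If $\bar h^2=\mathbb E_0(e^{\bar g/2}-1)^2$, then

$$\mathbb E_0\bar g\le-\bar h^2,\qquad \mathbb E_0\bar g^2\le9\bar h^2,\qquad h\le4\bar h.$$

At the fitted mixture, (2) and (8) give $0\le\sum\bar g(z_i)\le-n\bar h^2+\tilde O(\sqrt n\,\bar h+1)$. □

**Lemma 4** *Under A1 and A2, there are an absolute constant $A\ge2$ and a deterministic set $\Theta_0$ of $\tilde O(1)$ parameters, each with $|u|\le R$ and $h(\theta)\lesssim\varepsilon$, such that the following holds w.h.p. Whenever $\tilde d\in D$, $|d-\tilde d|\le L^{-A}$ and $\Lambda(d)>0$,*

$$\Lambda(d)\le2\max_{\theta\in\Theta_0}\sum_ig_\theta(\tilde d^TX_i)+1.$$

**Proof** *Step 1: a pointwise bound.* Let $\partial$ be any of $\partial_z$, $u\partial_u$ and $v\partial_v$. We claim that if $|u|\le3R/2$ and $|u|v+v^2\lesssim\varepsilon$, then

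$$|\partial g|\lesssim\min(1,|g|)+\varepsilon\qquad(|z|\le4R). \tag{10}$$

Suppose first that $|u|\le1/L$. The moments of $W$ are polynomials in $(u,v)$. On the complex polydisc $|u|\le2/L$, $|v|\le L^{-2}$, $|z|\le5R$, induction gives $|\mathbb EW^j|\le(3/L)^j$. By (5), $g$ is analytic and bounded there. It vanishes at $v=0$, and $\partial_vg$ vanishes at $u=v=0$. Thus $g=uvF_1+v^2F_2$. By Cauchy's estimates, $F_1$, $F_2$ and their first derivatives are $\tilde O(1)$ on the range considered. This gives (10).

Otherwise, by symmetry, let $u>1/L$. Then $v,t',w\lesssim\varepsilon$. Write $g=g_1+\log(1+e^\lambda)$, where

$$g_1=\log\frac{1-w}{\sqrt{1-v}}-\frac{(z+t')^2}{2(1-v)}+\frac{z^2}2,\qquad \lambda=\log\frac{t'}t+\frac{(t+t')(z-u/2)}{1-v}.$$

The derivatives of $\log t$ and $\log t'$ with respect to $\log|u|$ and $\log v$ are at most one in absolute value. Hence $g_1,\partial g_1\lesssim\varepsilon$ and $\partial\lambda\lesssim1$. Now (10) follows from $e^\lambda/(1+e^\lambda)\le\min\{1,\log(1+e^\lambda)\}$. In both cases this representation also gives $\partial g\lesssim1+z^2$ for all real $z$.

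Since $(1+e^{g/2})\min(1,|g|)\le6|e^{g/2}-1|$, we obtain

$$\|(1+e^{g/2})\,\partial g\|_{L^2(\phi)}\lesssim h+\varepsilon. \tag{11}$$

*Step 2: the list.* By Lemma 3, only parameters with $|u|\le R$ and $h\lesssim\varepsilon$ matter, and by (6) they have $v=o(1)$. Values of $|u|$ or $v$ below $e^{-L^2}$ may be raised to that level. By (5), this changes $g$ by at most $e^{-L^2+CL}$ on $|z|\le4R$.

For each sign of $u$, divide the remaining range of $(\log|u|,\log v)$ into squares of side $L^{-A}$. Form $\Theta_0$ by choosing one relevant parameter from each square that contains any. There are $\tilde O(1)$ squares.

By (11), the derivatives of $h$ in these coordinates are $\lesssim h+\varepsilon$. For large $A$, Gronwall's inequality shows that $h+\varepsilon$ varies by at most a factor two on each chosen square. So $h\lesssim\varepsilon$ throughout these squares, with a constant independent of $A$.

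*Step 3: rounding.* Consider $\ell=\sum_ig_\theta((d'^TX_i-a)/s)$. Up to bounded factors, its derivatives in $\log|u|$, $\log v$, $a$ and $s$ are sums of the functions

$$f=u\partial_ug,\quad v\partial_vg,\quad g',\quad zg'.$$

Each satisfies $\mathbb E_0e^gf=0$. For the first two, this holds because $q_\theta$ integrates to one. For the others, integrate by parts and use that $q_\theta$ has mean zero and variance one. By (11) and Cauchy–Schwarz,

$$\mathbb E_0f^2\lesssim\varepsilon^2,\qquad\mathbb E_0f=\mathbb E_0(1-e^g)f\lesssim\varepsilon^2.$$

By (2) and (8), these four derivatives of $\ell$ are uniformly $\tilde O(1)$ w.h.p.

The derivative in a unit direction $e\perp d'$ involves $f=g'(z)e^TX$. Its normal mean is zero by independence, so A2 gives $\mathbb Ef\lesssim\eta\varepsilon$. Also $\mathbb Ef^2\lesssim\varepsilon^2$, and this derivative is $\tilde O(1)$ as well.

Thus, for large $A$, moving $(d',a,s)$ to $(\tilde d,0,1)$ and $\theta$ to its representative changes $\ell$ by $o(1)$. □

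### 3.3 The cost of selecting the direction

**Theorem 1** *Under A1 and A2, and in particular for any normal sample with $p\le n^{c_0}$, there is an absolute constant $C$ such that w.h.p.*

$$|\Lambda(d_{\min})-\gamma p|\le C\log(p+\log n),\qquad \Lambda(d_{\max})\le\gamma p+C\log(p+\log n).$$

The proof replaces the extreme direction by a nearby random one whose law is stable under changes in the data. This device is the exponential mechanism of McSherry and Talwar (2007), and stability was used to control selection bias by Dwork et al. (2015). The additional observation here is that a fitted mixture, once its fourth Hermite component is removed, has almost no effect on the selection.

**Proof** The lower bound follows from (7), Lemma 1(a) and (4). We prove the upper bound for $d_{\max}$. For $d_{\min}$, replace $T$ and $G$ by their negatives in the selection below.

*Step 1: a randomized direction.* Put $\delta=L^{-2A-4}$ and $\beta=L^3/\delta$. Given the data, draw $\tilde d$ from the density

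$$\pi_T(d)=e^{\beta T(d)}\Big/\int e^{\beta T}\,d\sigma.$$

By Lemma 1(a), $\pi_T\le e^2\pi_G$ w.h.p. Rotational invariance gives $\mathbb E\pi_G\equiv1$, so $\tilde d\in D$ w.h.p.

A cap of radius $r\le1$ has measure at least $(r/3)^p$. The function $G$ is $4|G|$-Lipschitz, and $|G|\le L^3$ w.h.p. Therefore $\pi_G$ gives $\{G<M-\delta\}$ mass at most $e^{-\beta\delta/2}(24L^3/\delta)^p=o(1)$. Hence both $\tilde d$ and $d_{\max}$ lie in $\{G\ge M-\delta\}$ w.h.p. By Lemma 1(b), for a suitable sign of $d_{\max}$, w.h.p.

$$|\tilde d-d_{\max}|\le L^{-A},\qquad T(\tilde d)^2\le M^2+1. \tag{12}$$

*Step 2: a change of measure.* Fix $\theta\in\Theta_0$, so that $c_4\lesssim\varepsilon$. For $d\in D$, define

$$f_d(x)=\big[g_\theta(d^Tx)-c_4H_4(d^Tx)/24\big]\,1_{|x|\le4R},\qquad m_d=\mathbb Ee^{f_d(X)}.$$

Let $P$ be the law of $X$, and let $P_d$ have density $e^{f_d}/m_d$ with respect to $P$. We claim that, uniformly,

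$$\log m_d=-\frac{c_4^2}{48}+o(1/n),\qquad\|P_d-P\|_{TV}\lesssim\varepsilon,\qquad|\mathbb E_{P_d}\xi-\mathbb E_P\xi|\lesssim\varepsilon^2. \tag{13}$$

On $|x|\le4R$,

$$e^{f_d}=e^g\big(1-c_4H_4/24+c_4^2H_4^2/1152+\tilde O(\varepsilon^3)\big).$$

We have $\mathbb E_0e^g=1$, $\mathbb E_0e^gH_4=c_4$ and $\mathbb E_0e^gH_4^2=24+\tilde O(\varepsilon)$. Thus $\mathbb E_0e^{f_d}=1-c_4^2/48+\tilde O(\varepsilon^3)$. Similarly,

$$\mathbb E_0(e^{f_d}-1)\xi=\mathbb E_0(e^g-1)\xi-\frac{c_4}{24}\mathbb E_0H_4\xi+\tilde O(\varepsilon^2).$$

The normal conditional mean of the untruncated $\xi$, given $d^TX=y$, is $H_4(y)d^{\otimes4}/\sqrt{24}$. The first two terms on the right therefore cancel.

Finally, $|e^{f_d}-1|\lesssim|e^g-1|+\varepsilon$, a function of $d^Tx$ with normal mean $\tilde O(\varepsilon)$. By A2, passing from the normal law to $P$ changes the means of $e^{f_d}-1$ and $(e^{f_d}-1)\xi$ by $\tilde O(\eta\varepsilon)=o(1/n)$. This proves (13).

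*Step 3: stability of the selection.* Couple samples from $P$ and $P_d$ maximally, one observation at a time, and call their tensors $T$ and $T'$. Then $\sqrt n(T'-T)$ is a sum of $n$ independent terms of size $\tilde O(1)$. By (13), each has mean $\tilde O(\varepsilon^2)$ and second moment $\tilde O(\varepsilon)$. Bernstein's inequality in each coordinate gives

$$\Pr(|T'-T|>1/\beta)\le\exp(-\sqrt n/L^C).$$

Outside this event, $\pi_{T'}\le e^2\pi_T$. On it, we use $|T'|\le n$ and the bound for caps, which give $\pi_{T'}\le e(12\beta n)^p\le e^{L^2}$. Consequently,

$$\mathbb E\Big[1_D(\tilde d)\prod_i\frac{e^{f_{\tilde d}(X_i)}}{m_{\tilde d}}\Big]=\int_D\mathbb E\pi_{T'}(d)\,d\sigma(d)\le e^2+o(1).$$

*Step 4: conclusion.* Apply Markov's inequality and a union bound over $\Theta_0$. Writing $x_\theta=c_4\sqrt{n/24}$, we get w.h.p., for all $\theta\in\Theta_0$,

$$2\sum_ig_\theta(\tilde d^TX_i)\le2x_\theta T(\tilde d)-x_\theta^2+C\log L\le T(\tilde d)^2+C\log L.$$

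Lemma 4, (12) and (4) complete the proof. □

The consequence for BIC does not need A1.

**Corollary 1** *There is an absolute constant $C$ such that, for a normal sample with any $p<n$, the probability that rule (1) orders a split tends to*

$$1\ \text{ if }\ \gamma p\ge2\log n+C\log\log n,\qquad 0\ \text{ if }\ \gamma p\le2\log n-C\log\log n.$$

**Proof** Theorem 1 covers $p\le n^{c_0}$.

Suppose that $p^2\ge5n\log n$. Some observation has $|Z_i|^2\ge p$, so $\hat\kappa(d_{\max})\ge p^2/n$. Since $\max z_i^2\ge\hat\kappa$, Lemma 2(a) gives a split.

In the remaining range, put $p'=\lfloor n^{c_0}\rfloor$. Lemma 1, applied to the first $p'$ coordinates, shows that $3-\hat\kappa(d_{\min})\ge\tau=\sqrt{p'/n}$ w.h.p. If some projection on $d_{\min}$ exceeds $r=\sqrt{5\log n}$ in absolute value, Lemma 2(a) applies.

Otherwise, clipping these projections at $\pm r$ does not change them. Apply Hoeffding's inequality on a net to Hermite polynomials of clipped affine functions, and use the standard bound $|\bar X|+\|S-I\|\le C\sqrt{p/n}$. This shows that Lemma 2(b) applies w.h.p. with $B=n^{-1/4}(\log n)^C$. Both $B\tau^{-1/2}$ and $r^{10}\tau^{1/2}$ tend to zero, so $\Lambda(d_{\min})\ge p'/25>2\log n$. □

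Corollary 1 applies to each group of any normal mixture. However large the separation, a perfectly recovered group of more than $p$ observations is w.h.p. not accepted if its size is exponentially smaller than $e^{\gamma p/2}$.

The difficulty remains if the kurtosis is only minimized locally.

**Theorem 2** *For a normal sample with $p\to\infty$ and $p\le n^{c_0}$, w.h.p. every local minimizer $d$ of $\hat\kappa$ has $\Lambda(d)\ge(3-o(1))p$.*

**Proof** We use the uniform Hessian argument of Subag (2021). For fixed $d$, the Euclidean Hessian of $G$ on $d^\perp$ is $\sqrt{12}$ times a GOE matrix with off-diagonal variance one. The spectral measure of the GOE satisfies a large deviation principle at speed $p^2$, whose rate vanishes only at the semicircle law (Ben Arous and Guionnet, 1997). Hence, for each $x>0$, this Hessian has an eigenvalue below $-(4\sqrt3-x)\sqrt p$ with probability at least $1-e^{-c(x)p^2}$, where $c(x)>0$.

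A net of mesh $p^{-4}$ has $e^{O(p\log p)}$ points, and $|G|\le p^3$ w.h.p. The eigenvalue bound thus holds for all $d$ simultaneously, up to $O(1)$.

The function $K$ is the restriction of a quartic form to the sphere. By Lemma 1(a) and polarization, its Hessian differs negligibly from that of $G$. At a local minimizer, the Hessian of $K$ on $d^\perp$ is at least $4K(d)I$. Therefore $K(d)\le-(\sqrt3-o(1))\sqrt p$, and (7) applies. □

## 4 The corrected cluster algorithm

Theorem 1 identifies the term missing from the penalty. For a current group of $m>p$ observations, proceed as follows.

1. Standardize the group and compute $d_{\min}$ and $d_{\max}$.
2. Fit a mixture with common variance to each projection, and keep the one with the larger $\Lambda$.
3. Accept the group if
$$\Lambda^*\le\gamma p+2\log m. \tag{14}$$
4. Otherwise, allocate each observation to the component with the larger posterior probability, and repeat on both parts.

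With threshold $2\log m$ in step 3, this is the algorithm of Peña, Prieto and Rendón (2017). Their description leaves the variance model and the allocation rule open, and steps 2 and 4 fix them.

The constant in Theorem 1 does not depend on $c_0$. After reducing $c_0$ if necessary, (14) therefore accepts a normal sample w.h.p. for all $p\le m^{c_0}$. When also $p/\log m\to\infty$, no coefficient smaller than $\gamma$ does so.

## 5 Two Populations

Let the data come from $\alpha_1N(\mu_1,\Sigma)+\alpha_2N(\mu_2,\Sigma)$, and put $\Delta^2=(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2)$.

**A3.** The weights are fixed, with $0<\alpha_1\le\alpha_2$ and $\alpha_1\alpha_2\ne1/6$. Moreover $p\to\infty$, $p+\Delta=n^{o(1)}$ and $\Delta^2/\log n\to\nu\in(0,\infty]$.

At the excluded weights every projection has population kurtosis three. We say that the algorithm *succeeds* if it splits the full sample and orders no split in either part.

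**Theorem 3** *Assume A3.*

*(a) With BIC, the algorithm succeeds w.h.p. if $\nu>4$ and $\limsup\gamma p/\log n<2$. It fails w.h.p. if $\nu<4$ or $\liminf\gamma p/\log n>2$.*

*(b) With rule (14), it succeeds w.h.p. if $\nu>4$ and fails w.h.p. if $\nu<4$.*

*If $\nu>4$, the first split coincides w.h.p. with the Bayes classification of the sample.*

**Proof** By invariance, take $\Sigma=I$, $\mu_1=0$ and $\mu_2=\Delta e_1$. Directions now refer to these coordinates. Write $x\approx y$ for $|x-y|\le n^{-1/2+o(1)}$. Bound (2) holds for this mixture with factors $n^{o(1)}$. All statements about the sample hold w.h.p.

*Step 1: the first direction.* The population excess kurtosis along a unit vector $d$ is

$$\frac{1-6\alpha_1\alpha_2}{\alpha_1\alpha_2}\left(\frac{\alpha_1\alpha_2\Delta^2d_1^2}{1+\alpha_1\alpha_2\Delta^2d_1^2}\right)^2.$$

By (2), the sample version and its gradient are uniformly $\approx$ their population values. The squared factor increases with $d_1^2$, with derivative at least $n^{-o(1)}$ on $[1/2,1]$. So one extreme direction, $d^+$, has $d_1^2\to1$. Its sample gradient vanishes, while its population gradient has norm at least $n^{-o(1)}\sqrt{1-d_1^2}$. Hence $d^+\approx e_1$, up to sign. Evaluating the likelihood at the true mixture gives $\Lambda(d^+)\ge n(\log\Delta^2-O(1))$.

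The other extreme direction, $d^-$, has $\Delta d_1\to0$, so the empirical law of its projections tends to $N(0,1)$. The first inequality in (9) then bounds the fitted variance $1-v$ away from zero. Thus $\Lambda(d^-)\le n-n\log(1-v)=O(n)$. Both rules therefore split along $d^+$.

*Step 2: the first cut.* On the scale of $d^{+T}X$, the fitted variance is bounded below for the same reason. The true density of each projection belongs to the fitted family. We may therefore repeat the proof of Lemma 3 with that density in place of $\phi$. The fitted and true densities are at Hellinger distance $\approx0$, so their first four cumulants are $\approx$ equal.

The variance $v$ of the centers solves $c_3^2/v-2v^2=c_4$. The left side has derivative at most $-4v$, and the true $v$ exceeds one. Thus $v$, then $u=c_3/v$, and then all the mixture parameters are estimated to within $n^{-1/2+o(1)}$.

The Bayes rule cuts at $x_1=b$, where $b=\Delta/2+\Delta^{-1}\log(\alpha_1/\alpha_2)$. The algorithm can disagree with it only at observations with $x_1\approx b$, where the density is $O(e^{-\Delta^2/8})$. There are no such observations if $\nu>4$, and at most $n^{1/2-\nu/8+o(1)}$ otherwise.

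Given its size, the first Bayes group is an independent sample with density $\rho\phi_p$, where

$$\rho(x)=J^{-1}\big(1+e^{\Delta(x_1-b)}\big)1_{x_1<b}$$

and $J$ is the normalizing constant. After reflection, the second group has the same form with $b'=\Delta-b$ in place of $b$. Both sizes are of order $n$.

*Step 3: stopping when $\nu>4$.* Since $0<b<\Delta$,

$$|J\rho-1|=\min\{1,e^{\Delta(x_1-b)}\}\le e^{b(x_1-b)}.$$

Hence $|J-1|\le e^{-b^2/2}$, $\rho\le3$, and

$$\mathbb E_0\big[\,|J\rho-1|\ \big|\ d^TX=y\big]\le\exp(-b^2/2+b|d_1y|).$$

Take $D=\{d:|d_1|\le\omega/\sqrt p\}$ with $\omega=\min(p,\log n)^{1/4}$, so that $\sigma(D)\to1$. For $d\in D^+$ and $|y|\le5R$, we have $|d_1y|=o(\sqrt{\log n})=o(b)$. Thus A2 holds in both groups with $\eta=n^{-1/2-c}$ for some $c>0$. Theorem 1 gives $\Lambda^*=\gamma p+o(\log n)$ in each group. This proves all the assertions for $\nu>4$.

*Step 4: failure when $\nu\le4$.* For $j\ge1$, in the first Bayes group,

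$$J\,\mathbb EH_j(x_1)=\phi(b)\int_0^\infty\big[H_j(b-y)e^{-b'y}-H_j(b+y)e^{-by}\big]e^{-y^2/2}\,dy. \tag{15}$$

This is at most $n^{-\nu/8+o(1)}$ in absolute value, and $\mathbb EH_j(d^TX)=d_1^j\,\mathbb EH_j(x_1)$. Sampling errors in the moments are $n^{-1/2+o(1)}$. The disagreements of Step 2 contribute at most $n^{-1/2-\nu/8+o(1)}$. So Lemma 2(b) applies to the first part produced by the algorithm, in every direction, with $B=n^{-\nu/8+o(1)}$ and $r=n^{o(1)}$.

Suppose that $\nu<4$. Since $\alpha_1\le\alpha_2$, we have $b'\ge b$. For large $b$, the difference $H_4(b+y)-|H_4(b-y)|$ is nonnegative for $y\ge0$ and at least $b^3y$ for $0\le y\le1$. The integral in (15) with $j=4$ is therefore at most $-cb$, for some $c>0$.

The excess kurtosis equals $\mathbb EH_4$ up to terms of second order in the Hermite moments. We may thus take $\tau=n^{-\nu/8-o(1)}$ at $d_{\min}$. Lemma 2(b) gives $\Lambda(d_{\min})\ge n^{1-\nu/4-o(1)}$, which exceeds both thresholds.

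Finally, let $\nu=4$. The last $p-1$ coordinates of the Bayes group are exactly normal, and the disagreements change their moments by $n^{-1+o(1)}$. Lemma 1 and Lemma 2(b) give $\Lambda(d_{\min})\ge(\gamma-o(1))p$. This proves the remaining case of (a). □

When $\log n$ and $\Delta^2$ are proportional to $p$, and apart from boundary cases, BIC therefore succeeds exactly in the window

$$\gamma p/2<\log n<\Delta^2/4.$$

The window is empty if $\Delta^2<2\gamma p\approx6.44\,p$, although the Bayes error is then still exponentially small in $p$. Its upper end lies well beyond the point where classification errors begin. For $4<\nu<8$, about $n^{1-\nu/8}$ observations are misallocated, and the algorithm can still stop correctly.

## 6 Conclusions

In the range of Theorem 1, searching for extreme kurtosis adds $\gamma\approx3.22$ per variable to the mixture likelihood ratio statistic, and all other effects are logarithmic. BIC does not charge for this search, so it needs an exponentially large sample to accept a normal group. Rule (14) supplies the missing charge. The upper limit in Theorem 3 comes from the hard allocation and remains under this correction.

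The results are asymptotic. We have not optimized $c_0$, and the full window is proved only for two populations. We have not run simulations. Peña, Prieto and Rendón (2017) report that pure groups were often left undivided at sizes far below $5^p$, which is not the asymptotic behavior of the rule analyzed here. They do not specify how the mixtures were fitted, and our lower bounds need not hold for a fitting routine that stops short of the maximum likelihood.
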